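# The Expressive Power of Weak Labelers as Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In programmatic weak supervision, the error bounds of $m$ weak labelers can be used to weight a vote, or they can be imposed as constraints on a hypothesis class. Votes express linear classifiers in dimension $m$. We ask how much more constraints can express. Suppose that tight error bounds single out the target within a class, for every target and every input distribution. How large can the linear dimension (sign-rank) of that class be? For two labels, the answer is exactly $(T_m+1)/2=\Theta(3^m/\sqrt m)$, where $T_m$ is the central trinomial coefficient. If each labeler only ever outputs one label, the answer is exactly $\binom{m}{\lfloor m/2\rfloor}$. An exponential advantage survives when the bounds are loose, with error proportional to the slack. Finally, the dimension is bounded in terms of $m$ for up to four labels, but with six labels, six constant labelers already determine classes of arbitrarily large dimension.

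## 1 Introduction

Labels are costly to collect, and programmatic weak supervision replaces them with rules that vote on some inputs and abstain on the rest. The usual way to combine such weak labelers is to weight them. Majority vote does this, as does the minimax aggregator of Balsubramani & Freund (2015). Other methods weight the labelers' losses instead of their votes (Sam & Kolter, 2023).

Agrawal, Pukdee, Balcan & Ravikumar (2025) proposed an alternative. Given an upper bound on the error of each labeler, they search a hypothesis class for a classifier that obeys all the bounds. One motivation is that the class then takes part in denoising, which they illustrate with agreement regions of linear separators. This raises a quantitative question: **how many voting labelers can $m$ labelers replace, once they are used as constraints on a hypothesis class?**

We study the distribution-free form of this question, where one collection of labelers must work for every target in the class and every input distribution. The guarantees of this kind that we know of go back to Chow (1961). They apply when the target is itself a weighted vote, so they reach dimension $m$.

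We first solve the binary case exactly (Section 3). A class that is closed under negation gains nothing over voting. Other classes can gain an exponential factor, and the largest possible dimension counts the ways in which the labelers can tie. For example, ten labelers used as constraints can do the work of 4477 voting labelers, and never more.

Second, we show that an exponential gain does not depend on precise bounds (Section 4). There are $m$ keyword rules whose constraints, loosened by $\gamma$, guarantee error $O(\gamma)$. On the same class, both weighted votes and weighted losses fail with $2^{\Omega(m)}$ labelers, even labelers designed for that class.

Third, we show that the answer depends sharply on the number of labels (Section 5). It is finite for at most four labels and infinite for six or more. We do not settle the case of five labels. Appendix A discusses related work and the origins of our techniques.

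## 2 Determining a Classifier from Weak Labeler Constraints

**Setup:** Let $\mathcal X$ be a finite input space, $\mathcal Y$ a set of $K$ labels, and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ a hypothesis class. To obtain continuous marginals, one can replace each input by an interval on which all functions are constant. A weak labeler is a map $g_j:\mathcal X\to\mathcal Y\cup\{\emptyset\}$ with coverage set $S_j=\{x:g_j(x)\neq\emptyset\}$. It is *single-label* if it is constant on $S_j$. For a distribution $P$ on $\mathcal X$, let
$$\rho_P(g_j,f)=\Pr(g_j(X)\ne f(X)\mid X\in S_j),$$
with value $0$ if $P(S_j)=0$. If the target is $f^*$ and each supplied bound exceeds the true error by $\gamma\ge0$, the feasible classifiers are
$$\widetilde{\mathcal F}_\gamma(P,f^*)=\{f\in\mathcal F:\rho_P(g_j,f)\le\rho_P(g_j,f^*)+\gamma\ \text{ for all } j\in[m]\}.$$

**Definition 2.1.** The labelers *determine* $\mathcal F$ if $\Pr(f\ne f^*)=0$ for all $P$, all $f^*\in\mathcal F$ and all $f\in\widetilde{\mathcal F}_0(P,f^*)$. They do so *$\kappa$-stably* if $\Pr(f\ne f^*)\le\kappa\gamma$ for all $P$, $f^*$, $\gamma$ and $f\in\widetilde{\mathcal F}_\gamma(P,f^*)$.

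These guarantees cover every feasible classifier, so they hold for any choice of regularizer.

**Weighted votes and dimension:** Weights $\lambda\in\mathbb R^m$ give label $y$ the score $v_\lambda(x,y)=\sum_{j:g_j(x)=y}\lambda_j$.

**Definition 2.2.** The *dimension* $\dim(\mathcal F)$ is the least $r$ for which there are a map $\phi:\mathcal X\times\mathcal Y\to\mathbb R^r$ and vectors $(w_f)_{f\in\mathcal F}$ such that $f(x)$ is always the unique maximizer of $y\mapsto\langle w_f,\phi(x,y)\rangle$. Let $D_K(m)$ be the supremum of $\dim(\mathcal F)$ over all $K$-label classes determined by $m$ labelers.

Expressing $\mathcal F$ by weighted votes takes at least $\dim(\mathcal F)$ labelers, even if real-valued votes and negative weights are allowed. For $K=2$, the dimension is the sign-rank.

Constraints ask for less than a vote that is right everywhere. They need only a vote that settles each pairwise dispute.

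**Lemma 2.3.** *The labelers determine $\mathcal F$ if and only if, for every ordered pair of distinct $f,f'\in\mathcal F$, there is $\lambda\ge0$ with*
$$v_\lambda(x,f(x))-v_\lambda(x,f'(x))\ge1\quad\text{whenever } f(x)\ne f'(x).\tag{1}$$
*If $\lambda$ can always be chosen with $\|\lambda\|_1\le\kappa$, they determine $\mathcal F$ $\kappa$-stably.*

*Proof.* Put $\delta_j(x)=\mathbb 1[g_j(x)=f(x)]-\mathbb 1[g_j(x)=f'(x)]$, so that
$$\mathbb E[\delta_j]=P(S_j)\big(\rho_P(g_j,f')-\rho_P(g_j,f)\big).$$
If (1) holds and $f'\in\widetilde{\mathcal F}_\gamma(P,f)$, then $\Pr(f\ne f')\le\mathbb E[\lambda\cdot\delta]\le\gamma\|\lambda\|_1$.

Conversely, suppose no $\lambda$ satisfies (1). Then every probability vector $\lambda$ has $\lambda\cdot\delta(x)\le0$ at some point of disagreement. The minimax theorem gives a distribution $P$ on these points with $\mathbb E[\delta_j]\le0$ for all $j$. So $f'$ is feasible for the target $f$ and has error $1$. □

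## 3 The Exact Answer for Two Labels

Take $\mathcal Y=\{\pm1\}$ and write abstention as $0$. Each input has a *vote pattern* $g(x)\in\{-1,0,1\}^m$, and (1) reads $f(x)\,\lambda\cdot g(x)\ge1$.

Applying Lemma 2.3 to the pair $(f,-f)$ shows when the class cannot help.

**Corollary 3.1.** *If the labelers determine $\mathcal F$ and $\mathcal F=-\mathcal F$, then every $f\in\mathcal F$ is a weighted vote, and $\dim(\mathcal F)\le m$.*

For linear separators, therefore, any recovery beyond what votes achieve must use properties of the input distribution. Without closure under negation the situation is very different.

Call a pattern *balanced* if its entries sum to zero. The number of balanced patterns is the central trinomial coefficient $T_m\sim3^m\sqrt{3/(4\pi m)}$.

**Theorem 3.2.** *For every $m\ge1$,*
$$D_2(m)=\frac{T_m+1}{2}.$$
*For single-label labelers, the corresponding maximum is $\binom m{\lfloor m/2\rfloor}$. Both maxima are attained by classes of VC dimension at most $2$. Both are attained to within a factor of $2$ with $|\mathcal X|,|\mathcal F|\le2^{O(m)}$.*

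| Number of labelers $m$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Weighted votes | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
| Constraints, single-label labelers | 2 | 3 | 6 | 10 | 20 | 70 | 252 |
| Constraints, general labelers | 2 | 4 | 10 | 26 | 71 | 554 | 4477 |

Table 1: The largest dimension that $m$ binary labelers can express.

The theorem follows from two matching propositions. The proofs are in Appendix B.

### 3.1 Upper bound from chains of vote patterns

Order the patterns coordinatewise. A *chain* is a totally ordered set of patterns.

**Proposition 3.3.** *Let $C_0,\dots,C_n$ be chains with $0\in C_0$, and suppose that for every $x$, either $g(x)$ or $-g(x)$ lies in one of them. If the labelers determine $\mathcal F$, then $\dim(\mathcal F)\le n+1$.*

Along a chain, a nonnegative vote can only increase. This forces $\mathcal F$ to act as a family of thresholds on the corresponding inputs, and each threshold costs one dimension.

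### 3.2 Lower bound from tied votes

**Proposition 3.4.** *Let $u_1,\dots,u_n$ be nonzero balanced patterns, no two equal or opposite. There are labelers whose patterns are $0,u_1,\dots,u_n$ and which determine a class of dimension $n+1$ and VC dimension at most $2$. Dimension greater than $(n+1)/2$ is possible with $|\mathcal X|$ and $|\mathcal F|$ polynomial in $n$ and $m$.*

We start from $n$ thresholds that move linearly with a point of a planar grid. At every grid point we perturb each threshold by half a step in a random direction. Any two classifiers can still be told apart by a vote, but no low-dimensional representation accommodates all the perturbations at once.

Agrawal et al. (2025, Theorem 4.5) found that conflicts between labelers improve their error bound. Proposition 3.4 gives conflict a second role: each distinct tie can supply one dimension.

**Remark 3.5.** Imposing the error rates as equalities amounts to adding the labelers $-g_1,\dots,-g_m$. Every resulting pattern $(u,-u)$ is balanced. Propositions 3.3 and 3.4, with one-element chains, then give the exact maximum $(3^m+1)/2$.

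## 4 Robustness to Loose Error Bounds

Theorem 3.2 uses tight bounds. The next result shows that an exponential advantage remains under slack, and that it also holds against weighted losses.

A *keyword rule* on bit strings outputs a fixed label when one given bit takes a given value, and abstains otherwise. We compare such rules with arbitrary real-valued labelers $\psi:\mathcal X\to\mathbb R^M$. A *weighted loss* is a function $f\mapsto-\mathbb E[f(X)\,w\cdot\psi(X)]$. For ordinary labelers, every linear combination of error rates has this form up to an additive constant.

**Theorem 4.1.** *There is $c>0$ such that, for all large $m$, some binary class $\mathcal F$ on a set of bit strings has the following properties.*

1. *It is determined $816$-stably by at most $m$ keyword rules.*
2. *For every $\psi$ with $M\le2^{cm}$, there are $f^*\in\mathcal F$ and $P$ under which every vote $\operatorname{sign}(w\cdot\psi)$ has error at least $0.49$.*
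3. *For every $\psi$ with $M\le2^{cm}$, there are $f^*\in\mathcal F$ and $P$ under which every weighted loss has a minimizer over $\mathcal F$ with error at least $3/8$.*

In part 2, ties count as mistakes; a fixed tie-breaking rule is just one more labeler. In parts 2 and 3, the weights may depend on both $f^*$ and $P$. Part 3 shows that access to the hypothesis class is not enough, because the advantage is lost when the constraints are merged into one linear objective. The proof is in Appendix C, and we have not optimized the constants.

## 5 More Than Two Labels

Consider the constant labelers $g_y\equiv y$, whose error bounds convey only the class proportions. They determine any class obtained by adding a bias vector $z$ to fixed scores, $f_z(x)=\arg\max_y\,(h_y(x)+z_y)$, provided the maximizers are unique. To see this, shift and scale $z-z'$ to obtain $\lambda$ in (1). Such classes have dimension at most $K+1$. One might expect every class determined by $K$ numbers to be comparably simple, but this holds only for small $K$.

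**Theorem 5.1.**

1. *If $K\le4$, then $D_K(m)\le K(K-1)(K+1)^m$.*
2. *If $K\ge6$ and $m\ge6$, then $D_K(m)=\infty$. In fact, for every $r$, six constant labelers determine some class of dimension greater than $r$, and they do so $15$-stably.*

With at most four labels, the inputs that share a vote pattern can be sorted, separately for each pair of labels, so that every classifier separates the two labels by a threshold. With six labels, four of them can keep the classifiers apart while the other two record arbitrary bits. The proof is in Appendix D.

## 6 Conclusion

We determined exactly how much a hypothesis class can add to $m$ binary weak labelers used as constraints. The gain is exponential, an exponential gain tolerates loose bounds, and with six labels the gain is unbounded. These results concern what the constraints identify. The extremal classes come from probabilistic and counting arguments, and we make no claim about efficient training. It remains open whether $D_5(m)$ is finite, and what the best exponent is in Theorem 4.1.

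## A Additional Related Work

### A.1 Weak supervision with error bounds

Balsubramani & Freund (2015), Arachie & Huang (2021) and Mazzetto et al. (2021) use error bounds to constrain the unknown labeling. Their feasible labelings are not restricted to a hypothesis class. That restriction, taken from Agrawal et al. (2025), is the source of all our separations.

### A.2 Statistical queries and linear representations

Daniely & Feldman (2019) lower bound non-adaptive statistical query learning of negation-closed classes by margin complexity. Corollary 3.1 uses their device of comparing $f$ with $-f$. Edmonds, Nikolov & Pitassi (2022) study the matrix of differences $f-f'$ and show that its approximate factorization norm is essentially that of the class. Condition (1) concerns only the signs of the nonzero differences, and our results show that no such equivalence holds for it. Patel (2026) gives a superpolynomial separation between dimension and a different resource, distribution-free statistical queries.

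### A.3 Combinatorial ingredients

For two labels and weights of arbitrary sign, (1) is the separation condition of Galashin & Postnikov (2017). They determine the maximum cardinality of a separated collection, whereas we study its dimension.

Our planar construction is a pseudoline arrangement. Such arrangements were related to sign-rank by Bhangale & Kopparty (2015), and resolving multiple crossings independently is a standard way to produce many of them (Felsner & Valtr, 2011). Counting bounds for sign-rank go back to Alon, Frankl & Rödl (1985). To obtain an exact value, we count order types, following Goodman & Pollack (1986).

Random subsets of nearly disjoint sets, used in Appendix C, appear in Ben-David, Eiron & Simon (2002) and Alon, Moran & Yehudayoff (2016). The point–rectangle configuration behind Appendix D.2 is that of Chazelle (1990). Ardila & Ceballos (2013) prove an acyclicity statement like the one in Appendix D.1 for complete fine mixed subdivisions of a simplex. Our classes need not be complete, which is why the number of labels matters.

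## B Proofs for Two Labels

We use four classical results here and below.

- **Warren (1968).** If $M\ge V$, then $M$ real polynomials of degree at most $d$ in $V$ variables take at most $(4edM/V)^V$ sign patterns in $\{\pm1\}^M$.
- **Cover (1965).** Homogeneous halfspaces realize exactly $2\sum_{i<r}\binom ni$ labelings of $n+1$ vectors in general position in $\mathbb R^r$.
- **De Bruijn, van Ebbenhorst Tengbergen & Kruyswijk (1951).** A product of finite chains can be partitioned into chains, each containing exactly one element of a fixed middle rank.
- **Gordan's theorem.** Finitely many vectors lie in an open homogeneous halfspace if and only if $0$ is not in their convex hull.

For two labels we write a representation as $f(x)=\operatorname{sign}\langle w_f,\phi(x)\rangle$, with all inner products nonzero.

### B.1 Proof of Proposition 3.3

Assign each input $x$ an index $i$ and a sign $s(x)$ with $s(x)g(x)\in C_i$. This partitions $\mathcal X$ into $\mathcal X_0,\dots,\mathcal X_n$.

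If two classifiers disagree at $x$, then (1), applied in both orders, shows that $g(x)$ has a positive and a negative entry. Patterns in $C_0$ are comparable with $0$, so all classifiers agree on $\mathcal X_0$. Call their common value $y(x)$.

For $i\ge1$, we claim that the sets $A_i(f)=\{x\in\mathcal X_i:s(x)f(x)=1\}$ are nested. Otherwise there are $x\in A_i(f)\setminus A_i(f')$ and $x'\in A_i(f')\setminus A_i(f)$. Exchanging $(x,f)$ with $(x',f')$ if needed, assume $s(x)g(x)\le s(x')g(x')$. The vector $\lambda\ge0$ for the pair $(f,f')$ gives
$$\lambda\cdot s(x)g(x)>0>\lambda\cdot s(x')g(x'),$$
a contradiction.

Hence there are integers $h(x)$ and half-integers $t_i(f)$ such that $s(x)f(x)=\operatorname{sign}(t_i(f)-h(x))$ on $\mathcal X_i$. Set $\phi(x)=s(x)(e_i-h(x)e_0)$ on $\mathcal X_i$ and $\phi(x)=y(x)e_0$ on $\mathcal X_0$. Then $w_f=(1,t_1(f),\dots,t_n(f))$ represents $f$. □

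### B.2 Proof of Proposition 3.4

For $n=0$, take one classifier on one input. Assume $n\ge1$.

**Construction.** We need an integer $2\times m$ matrix $\pi$ such that the vectors $a_i=\pi u_i$ are nonzero and pairwise non-parallel. The $u_i$ are pairwise linearly independent. So
$$(\pi u_1)_1\prod_{i<i'}\det(\pi u_i,\pi u_{i'})$$
is a nonzero polynomial of degree at most $n^2$ in the entries of $\pi$. It is therefore nonzero at some $\pi$ with entries in $\{0,\dots,n^2\}$. For this choice, $\|a_i\|_1\le L:=2mn^2$.

For an integer $N$, let
$$\mathcal X=\{x_0\}\cup\{(i,s):i\in[n],\ s\in\mathbb Z,\ |s|\le LN\},\qquad g(x_0)=0,\quad g(i,s)=u_i.$$
Choose independent uniform signs $\sigma_{z,i}$ for $z\in[N]^2$ and $i\in[n]$. Let $\mathcal F=\{f_z:z\in[N]^2\}$, where
$$f_z(x_0)=1,\qquad f_z(i,s)=\operatorname{sign}\big(a_i\cdot z-s+\sigma_{z,i}/2\big).$$

**The labelers determine $\mathcal F$ for every $\sigma$.** Fix $z\ne z'$. If $a_i\cdot(z-z')>0$, then this integer is at least $1$, so $f_z(i,s)\ge f_{z'}(i,s)$ for all $s$. The reverse inequality holds if $a_i\cdot(z-z')<0$.

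At most one index $i^*$ has $a_{i^*}\cdot(z-z')=0$. Among inputs with that index, the two classifiers can differ only at $(i^*,a_{i^*}\cdot z)$, where $f_z$ equals $\sigma_{z,i^*}$.

Take $b=z-z'+\epsilon\sigma_{z,i^*}a_{i^*}$ for small $\epsilon>0$, omitting the last term if there is no $i^*$. Then
$$f_z(x)\ b\cdot\pi g(x)>0\quad\text{whenever } f_z(x)\ne f_{z'}(x).\tag{2}$$
All patterns are balanced, so adding a multiple of the all-ones vector to $\pi^\top b$ changes no vote. This makes the weights nonnegative, and rescaling gives (1).

If three inputs were shattered, we could apply (2) to each labeling and its negation. Homogeneous halfplanes would then shatter three vectors in $\mathbb R^2$, which is impossible. So the VC dimension is at most $2$.

**The dimension is large for some $\sigma$.** Fix $1\le r\le n$. Any representation $\phi:\mathcal X\to\mathbb R^r$ can be perturbed into general position. Its *type* is the list of signs of the determinants of all $r$-tuples of its vectors, taken in a fixed order. Apply Warren's theorem with $V=r|\mathcal X|$, degree $r$ and $M=r|\mathcal X|^r$, repeating polynomials as needed. The number of types is at most
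$$\exp\big(r|\mathcal X|(3+r\ln|\mathcal X|)\big).$$

The type decides which labelings of any subset of $\mathcal X$ are realizable. Indeed, by the theorems of Gordan and Carathéodory, a labeling $y$ is unrealizable exactly when some $r+1$ of the vectors $y(x)\phi(x)$ have a positive linear dependence. By Cramer's rule, this depends only on signs of determinants.

Now fix a type, and consider the $n+1$ inputs
$$B_z=\{x_0\}\cup\{(i,a_i\cdot z):i\in[n]\}.$$
The classifier $f_z$ labels them $(1,\sigma_{z,1},\dots,\sigma_{z,n})$. Exactly half of the realizable labelings are positive at $x_0$. By Cover's theorem, this labeling is therefore realizable with probability
$$p_r=2^{-n}\sum_{i<r}\binom ni.$$
For a fixed type, these events are independent over $z$. A union bound over types gives
$$\Pr(\dim(\mathcal F)\le r)\le\exp\big(r|\mathcal X|(3+r\ln|\mathcal X|)\big)\,p_r^{N^2}.\tag{3}$$

Since $|\mathcal X|\le4nLN$, the first factor is $\exp(O(N\log N))$ for fixed $n,m$. Also $p_n=1-2^{-n}<1$. So for $r=n$, the right side of (3) tends to $0$ as $N\to\infty$. Some $\sigma$ thus gives dimension at least $n+1$, and Proposition 3.3 gives equality.

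For $r=\lceil n/2\rceil$ we have $p_r\le1/2$, and the right side of (3) is below $1$ for some $N$ polynomial in $n$ and $m$. This gives dimension at least $\lceil n/2\rceil+1$. □

### B.3 Proof of Theorem 3.2

**General labelers.** Choose one pattern from each opposite pair of nonzero balanced patterns. Proposition 3.4 with $n=(T_m-1)/2$ gives the lower bound.

For the upper bound, partition $\{-1,0,1\}^m$ into chains $C(u)$, one through each balanced pattern $u$. Let $C^+(u)=\{u'\in C(u):u'\ge u\}$. These sets cover all patterns with nonnegative sum. Define
$$C'(u)=C^+(u)\cup\big(-C^+(-u)\big).$$
This is a chain, since its first part lies above $u$ and its second part lies below $u$. Moreover $C'(-u)=-C'(u)$. So $C'(0)$, together with one chain from each of the $(T_m-1)/2$ opposite pairs, covers every pattern up to sign. Apply Proposition 3.3.

**Single-label labelers.** The patterns now lie in a product of $m$ two-element chains, each equal to $\{0,1\}$ or $\{-1,0\}$. This product splits into $\binom m{\lfloor m/2\rfloor}$ chains, one of which contains $0$. Proposition 3.3 gives the upper bound.

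For the lower bound, use $\lfloor m/2\rfloor$ positive and $\lceil m/2\rceil$ negative labelers. The number of nonzero balanced patterns is
$$\sum_{i\ge1}\binom{\lfloor m/2\rfloor}{i}\binom{\lceil m/2\rceil}{i}=\binom m{\lfloor m/2\rfloor}-1,$$
and no two are opposite. Apply Proposition 3.4, which also gives the claims on VC dimension and size in both cases. □

## C Proof of Robustness to Loose Error Bounds

We prove Theorem 4.1. Let $k$ be a large multiple of $100$, and set
$$q=2^{40},\qquad d=kq,\qquad n=2^{1.05k},\qquad \Delta=2^{0.05k},\qquad r=2^{0.04k}.$$

**Construction.** Draw $n$ independent uniform inputs from $\{\pm1\}^{k\times q}$ to form $\mathcal X$. Draw $n$ independent uniform words $v\in[q]^k$, and define
$$h_v(x)=\frac1k\sum_{i=1}^k x_{i,v_i},\qquad N_v=\{x\in\mathcal X:h_v(x)=1\}.$$
With probability tending to $1$, the following hold.

- (a) Any two words agree in at most $k/10$ positions.
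- (b) Any two inputs satisfy $|\langle x,x'\rangle|\le d/400$.
- (c) Every $N_v$ has at least $\Delta/2$ elements.
- (d) For $v\ne v'$, at most $50$ inputs in $N_v$ have $h_{v'}(x)>1/2$.

Property (a) fails with probability at most $n^2\,2^kq^{-k/10}=2^{-0.9k}$. By Hoeffding's inequality, (b) fails with probability at most $2n^2e^{-d/320000}$. By Chernoff's bound, (c) fails with probability at most $ne^{-\Delta/8}$.

For (d), fix words satisfying (a), and condition a uniform input on $h_v(x)=1$. Then $h_{v'}(x)>1/2$ requires the at most $k$ unconditioned signs in $h_{v'}$ to sum to more than $0.4k$. This has probability at most $e^{-0.08k}\le2^{-0.1k}$. So (d) fails with probability at most $n^2(n2^{-1.1k})^{50}=2^{-0.4k}$.

Fix an outcome satisfying (a)–(d). Let $f_v$ equal $-1$ outside $N_v$, and give it independent uniform signs on $N_v$. Let $\mathcal F$ consist of all the $f_v$ and the two constant classifiers.

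**Part 1.** Use all $4d$ keyword rules. Each of the functions $\pm1$ and $\pm x_{i,j}$ is a sum of two rules. So an affine function whose coefficients have $\ell_1$ norm $W$ equals $\lambda\cdot g$ for some $\lambda\ge0$ with $\|\lambda\|_1=2W$.

If either member of a pair $(f,f')$ is constant, then $f$ is constant on the disagreement set, and a constant vote satisfies (1).

For a pair $(f_v,f_{v'})$, let $E$ be the set of inputs in $N_v\cup N_{v'}$ where both $h_v$ and $h_{v'}$ exceed $1/2$. By (d), $|E|\le100$. Define
$$H(x)=h_v(x)-h_{v'}(x)+\sum_{e\in E}f_v(e)\frac{\langle e,x\rangle}{d}.$$
Let $x$ be a point of disagreement.

- If $x\notin E$, then $f_v(x)(h_v(x)-h_{v'}(x))\ge1/2$. By (b), the sum has absolute value at most $1/4$.
- If $x\in E$, then $|h_v(x)-h_{v'}(x)|\le1/2$. The term $e=x$ equals $f_v(x)$, and the other terms total at most $1/4$ in absolute value.

In both cases $f_v(x)H(x)\ge1/4$. The coefficients of $H$ have $\ell_1$ norm at most $102$. So $4H$ gives (1) with $\|\lambda\|_1\le816$.

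**Part 2.** There are $I\ge n\Delta/2$ pairs $(v,x)$ with $x\in N_v$. By Warren's theorem, the $n^2$ products $\langle w_v,\phi(x)\rangle$ of vectors in $\mathbb R^r$ take at most $(4en)^{2nr}$ strict sign patterns. A fixed pattern matches at least $0.51I$ of the random labels with probability at most $e^{-I/5000}$.

Since $nr\ln(4en)=o(I)$, we can fix labels that no pattern matches this well. Zero products can be perturbed away without changing the other signs. We conclude:

($*$) For every $\phi:\mathcal X\to\mathbb R^r$, there is a word $v$ such that every $w$ classifies less than $51\%$ of $N_v$ as $f_v$ does.

Take $f^*=f_v$ and $P$ uniform on $N_v$. This proves part 2 for $M\le r$.

**Part 3.** Let $M\le r-d-1$, and apply ($*$) to $\phi(x)=(\psi(x),x,1)$. By Gordan's theorem, there is a distribution $P$ on $N_v$ with $\mathbb E[f_v\phi]=0$. Take $f^*=f_v$.

Every weighted loss is $0$ at $f_v$ and takes opposite values at the two constant classifiers. So it has a minimizer other than $f_v$. It remains to show that every other classifier has error at least $3/8$.

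Since $\mathbb E[f_v]=0$, both constants have error $1/2$. For $e\in N_v$, the identity $\mathbb E[f_v(X)\langle e,X\rangle]=0$ and (b) give $P(e)\le1/400$. By (d), any other $f_{v'}$ is positive on mass at most $1/8$. As $f_v$ is positive on mass $1/2$, the error of $f_{v'}$ is at least $3/8$.

Finally, given $m$, take the largest admissible $k$ with $4kq\le m$. For large $m$ we have $r-d-1\ge2^{cm}$ with an absolute constant $c>0$. □

## D Proofs for More Than Two Labels

### D.1 Proof of Theorem 5.1, part 1

Split $\mathcal X$ into at most $(K+1)^m$ cells on which all labelers are constant. Dimensions add over cells, so it suffices to prove the bound $K(K-1)$ on one cell.

There, $v_\lambda(x,y)$ depends only on $y$. By Lemma 2.3, for any $f,f'\in\mathcal F$, the arcs $f(x)\to f'(x)$ at points of disagreement form an acyclic graph on the labels. We call it the *transition graph* from $f$ to $f'$.

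Fix labels $a\ne b$. Define a directed graph $G_{ab}$ on the cell, with an arc $x\to x'$ whenever some $f\in\mathcal F$ has $f(x)=a$ and $f(x')=b$.

**$G_{ab}$ is acyclic.** Otherwise take a shortest cycle $x_1\to\dots\to x_\ell\to x_1$, with indices modulo $\ell$. Choose $f_i$ with $f_i(x_i)=a$ and $f_i(x_{i+1})=b$. If $\ell=2$, the transition graph from $f_1$ to $f_2$ has a cycle. So $\ell\ge3$.

For $j\notin\{i,i+1\}$, the value $f_i(x_j)=a$ would give an arc $x_j\to x_{i+1}$, and the value $b$ would give an arc $x_i\to x_j$. Either shortens the cycle. So $f_i(x_j)$ is one of the at most two remaining labels, which we call *spare*.

Suppose $\{i,i+1\}$ and $\{j,j+1\}$ are disjoint. The transition graph from $f_i$ to $f_j$ contains the paths
$$f_i(x_j)\to a\to f_j(x_i),\qquad f_i(x_{j+1})\to b\to f_j(x_{i+1}).$$
By acyclicity, each path joins two different spare labels, and both paths run in the same direction. Hence $f_i(x_j)=f_i(x_{j+1})\ne f_j(x_i)$.

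It follows that $f_i$ takes a single spare value $c_i$ on $x_{i+2},\dots,x_{i-1}$. (For $\ell=3$ this is one point.) It also follows that $c_i\ne c_j$ for non-consecutive $i,j$.

For consecutive indices, the transition graph from $f_i$ to $f_{i+1}$ contains $c_i\to b\to a\to c_{i+1}$, with arcs coming from $x_{i+2}$, $x_{i+1}$ and $x_i$. So $c_i\ne c_{i+1}$ as well. We have found $\ell\ge3$ distinct spare labels, a contradiction.

**Representation.** Sort $G_{ab}$ topologically. This gives integers $h_{ab}(x)$ and half-integers $t_{ab}(f)$ such that $h_{ab}(x)<t_{ab}(f)$ when $f(x)=a$, and $h_{ab}(x)>t_{ab}(f)$ when $f(x)=b$. We may take $h_{ba}=-h_{ab}$ and $t_{ba}=-t_{ab}$. Give label $a$ the score
$$-\sum_{b\ne a}4^{h_{ab}(x)}\,4^{-t_{ab}(f)}.$$
This is an inner product with one coordinate for each ordered pair of distinct labels. The label $f(x)$ scores at least $-3/2$, and every other label scores at most $-2$. □

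### D.2 Proof of Theorem 5.1, part 2

We use only the labels $1,\dots,6$ and the labelers $g_y\equiv y$. Any further labelers always abstain.

**Construction.** Let $t=32r$. The inputs are the $t^t$ axis-parallel lines of the grid $[t]^t$. Write a line as $x=(i,p,s)$, where $i$ is its free coordinate, $p\in[t]^{i-1}$ is its prefix and $s\in[t]^{t-i}$ is its suffix.

Compare prefixes lexicographically, by their first difference. Compare suffixes colexicographically, by their last difference. For $z\in[t]^t$ and arbitrary $\sigma_{z,i}\in\{3,4\}$, define
$$f_z(i,p,s)=\begin{cases}1&\text{if } z_{<i}<p,\\ 6&\text{if } z_{<i}>p,\\ 2&\text{if } z_{<i}=p\text{ and } z_{>i}<s,\\ 5&\text{if } z_{<i}=p\text{ and } z_{>i}>s,\\ \sigma_{z,i}&\text{if the line passes through } z.\end{cases}$$

**Stability.** For $z\ne z'$, assign the weights $0,\dots,5$ to the labels as follows.

- Let $(\lambda_1,\lambda_6)=(0,5)$ if $z$ is lexicographically larger than $z'$, and $(5,0)$ otherwise.
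- Let $(\lambda_2,\lambda_5)=(1,4)$ if $z$ is colexicographically larger than $z'$, and $(4,1)$ otherwise.
- At most one line $x^*$ passes through both $z$ and $z'$. Give weight $3$ to $f_z(x^*)$ and weight $2$ to the other label in $\{3,4\}$. If there is no such line, choose either way.

Suppose $f_z(x)\ne f_{z'}(x)$. We check that $f_z(x)$ has the larger weight.

If one of the two labels is $1$ or $6$, then the prefixes of $z$ and $z'$ compare differently with $p$. When $z$ is lexicographically larger, $z_{<i}\ge z'_{<i}$, so $f_{z'}(x)=1$ or $f_z(x)=6$. The other case is symmetric.

Otherwise both prefixes equal $p$. If one of the labels is $2$ or $5$, the same argument applies to the suffixes. In the remaining case $x=x^*$.

Thus (1) holds with $\|\lambda\|_1=15$, for every choice of $\sigma$.

**Dimension.** In an $r$-dimensional representation, $\sigma_{z,i}$ is given by the sign of $\langle w_z,\phi(x,3)-\phi(x,4)\rangle$, where $x$ is the line through $z$ in direction $i$. Treat the vectors $w_z$ and $\phi(x,3)-\phi(x,4)$ as unknowns. We obtain $M=t^{t+1}$ quadratic polynomials in $V=2rt^t=M/16$ variables.

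By Warren's theorem, at most $(128e)^V<2^{9V}$ choices of $\sigma$ admit such a representation. There are $2^{16V}$ choices in total, so one of them gives dimension greater than $r$. □
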